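# The Signum Zero-Gradient-Sum Algorithm Can Switch Exponentially Often, and Its Exact Settling Time Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two limits of the finite-time (FT) signum zero-gradient-sum algorithm of Shi, Wen and Yu: how often the exchanged signs change, and whether the settling time can be computed rather than bounded. The costs are scalar quadratics whose linear terms are affine in time, the agents start at their local minimizers, and the published gain condition holds. With unit edge weights, identical Hessians and static costs, there are polynomially many switchings, and the settling time is exactly computable in polynomial time. If any one of these three conditions is relaxed by an arbitrarily small amount, the worst-case number of switchings on graphs with at most $N$ nodes and maximum degree five becomes $2^{\Theta(N)}$. Computing the settling time to a prescribed number of digits then becomes PSPACE-hard, and polynomial space suffices. The examples use exponentially small amplitudes, which is unavoidable. The results also apply to the dual algorithm for quadratic resource allocation and to the total variation flow on weighted graphs.

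**Index Terms.** Finite-time convergence, distributed optimization, binary protocols, settling time, computational complexity.

## I. Introduction

Zero-gradient-sum (ZGS) algorithms hold the sum of the local gradients at zero, so that a distributed optimization problem is solved as soon as the agents agree [2]. Non-Lipschitz couplings make this happen in finite time [3]. Shi, Wen and Yu [1] combined the ZGS method with the binary consensus protocol [4]. Their algorithm tracks a time-varying optimum exactly after a finite time and allows nonidentical Hessians. Neighbors need only the signs of their relative states.

Later work has addressed bounds on the convergence time. A ZGS design with a preassigned upper bound is given in [5]. For the signum protocol on weighted digraphs, [6] gives a least upper bound on the consensus time. A discrete-time one-bit method with an iteration bound for reaching a neighborhood of the optimum appears in [7]. For static quadratic costs with identical Hessians, the dynamics is the total variation flow on a graph. This flow is piecewise affine [8]. On an unweighted path, agents only merge, and the flow coincides with total variation denoising [9]. On general graphs the two differ [10].

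Two questions about [1] remain. First, the exchanged signs carry news only when they change. Can FT convergence be strengthened to convergence after polynomially many changes? Second, [1, Remark 3] notes that the analysis gives only a worst-case bound on the settling time. Can this bound be replaced by an efficiently computable exact value? We answer both questions for scalar quadratic costs and agents that start at their local minimizers. The contributions are as follows.

1. With unit weights, identical Hessians and static costs, both answers are positive.
2. An arbitrarily small perturbation of the Hessians alone, of the weights alone, or of the time variation alone can cause $2^{\Omega(N)}$ switchings on graphs of maximum degree five. The order of the exponent is optimal for such graphs.
3. In each of these three cases, high-precision computation of the settling time is PSPACE-hard. We also give a polynomial-space algorithm for it.

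To our knowledge, neither a superpolynomial switching bound nor such a hardness result was known for this flow, even with arbitrary weights. The closest results concern other processes: exponentially long Lasso paths [11], PSPACE-hard questions about the simplex method [12], and space-bounded computation by symmetric Hopfield networks [13]. We borrow two ideas. Geometrically decreasing weights make symmetric edges act as one-way wires [13], [14]. A layered differential equation with rapidly decreasing amplitudes can evaluate a quantified formula [15]. Here, however, the vector field is prescribed, and its potential is convex, so the bistable units of [13] are unavailable. The new ingredients are a clock that restores its own timing and an exact replacement of weighted edges by unit-weight four-cycles.

Section II collects preliminaries, and Section III states the problem and the results. Section IV constructs the examples, and Section V concludes. Proofs are in the Appendix.

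## II. Preliminaries

### A. Notation and Network Representation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N\ge2$ nodes, $m$ edges and edge weights $a_{ij}>0$. For $S\subseteq\mathcal V$, let $a(S)$ be the total weight of the edges leaving $S$. For a vector $c$, let $c(S)=\sum_{i\in S}c_i$. The incidence matrix $B$ has entries $\pm a_{ij}$, and $\lambda_2$ is the smallest positive eigenvalue of $B^TB$. Put
$$J(x)=\|B^Tx\|_1=\sum_{\{i,j\}\in\mathcal E}a_{ij}|x_i-x_j|.$$
The set $\operatorname{Sgn}(u)$ is $\{\operatorname{sign}u\}$ for $u\ne0$ and $[-1,1]$ for $u=0$. The Euclidean norm is $\|\cdot\|$. For $H=\operatorname{diag}(h_i)$ with $h_i>0$, let $\|x\|_H^2=x^THx$. Relations between derivatives hold almost everywhere.

### B. Signum Flows

Consider $H\dot x\in c-\partial J(x)$, that is,
$$h_i\dot x_i=c_i-\sum_ja_{ij}s_{ij},\qquad s_{ij}=-s_{ji}\in\operatorname{Sgn}(x_i-x_j).\tag{1}$$
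We call $c_i$ a *force* and $s_{ij}$ a *multiplier*. The $h$-weighted mean of the states is
$$x^*(t)=\frac{\sum_ih_ix_i(0)+t\,c(\mathcal V)}{h(\mathcal V)}.$$
Define $E(t)=\|x(t)-x^*(t)\mathbf 1\|_H$ and the *margin*
$$\gamma=\min_{\emptyset\ne S\subsetneq\mathcal V}\Big[a(S)-c(S)+\frac{h(S)}{h(\mathcal V)}c(\mathcal V)\Big].$$

**Lemma 1.**

(a) System (1) has a unique solution from each initial state. Its right derivative $v(t)$ exists everywhere, is right-continuous, and is the element of $H^{-1}(c-\partial J(x(t)))$ of least $H$-norm.

(b) Let all $h_i\ge1/2$. If $x,x'$ solve (1) from the same initial state with bounded measurable forces $c(t),c'(t)$, then $\|x(t)-x'(t)\|\le2\int_0^t\|c-c'\|$.

(c) If $\gamma>0$, then $\dot E\le-\gamma/\sqrt{h(\mathcal V)}$ while $E>0$.

*Proof:* Parts (a) and (b) are [16, Theorem 3.1 and Lemma 3.1] in the inner product defined by $H$. Part (c) is a standard level-set estimate; see Appendix A. ∎

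### C. Quantified Formulas

**Lemma 2.** Deciding a formula $\Phi=Q_1\beta_1\cdots Q_n\beta_n\,\chi(\beta)$ with $Q_j\in\{\exists,\forall\}$ is PSPACE-hard, even if $\chi$ is in disjunctive normal form and no assignment satisfies two of its terms.

*Proof:* The problem is PSPACE-complete for conjunctive normal form [17], and hence, by negation, for disjunctive normal form. To make the terms exclusive, add innermost existential variables that encode the index of a term. ∎

## III. Problem Statement and Main Results

### A. The Algorithm and the Instances

To minimize $\sum_if_i(x,t)$, the algorithm of [1] is
$$\begin{aligned}\dot x_i&=-(\nabla^2f_i)^{-1}\Big(\varphi_i(z_i)+\partial_t\nabla f_i+\alpha\sum_ja_{ij}\operatorname{sign}(x_i-x_j)\Big),\\ \dot z_i&=-\varphi_i(z_i),\qquad z_i(0)=\nabla f_i(x_i(0),0),\end{aligned}\tag{2}$$
where the $z_i$-subsystems are FT stable. We take
$$f_i(x,t)=\tfrac12h_i(x-x_i^0)^2-c_itx,\qquad x\in\mathbb R,\qquad x_i(0)=x_i^0.\tag{3}$$
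Then $z\equiv0$ for every choice of $\varphi_i$. By rescaling time and $c$, we set $\alpha=1$. The Filippov solution of (2) is then the solution of (1), and $x^*(t)$ is the optimal trajectory.

**Assumption 1.** The graph is connected, and $\max_i|c_i|\sqrt{Nh_{\max}/(h_{\min}\lambda_2)}<1$.

This is the gain condition of [1, Theorem 2]. It implies $\gamma>0$; see Appendix A.

**Definition 1.** An *instance* consists of rational data $(a,h,c,x^0)$, written in binary, that satisfy Assumption 1. Its *settling time* $T$ is the first zero of $E$. A time $t>0$ is a *switching instant* if $\operatorname{sign}(B^Tx)$ is constant on no neighborhood of $t$.

An instance is *uniform* if all weights and Hessians equal one and $c=0$. For $\varepsilon>0$, each of the following classes relaxes one of these conditions.

| Class | Hessians | Edge weights | Time variation |
|---|---|---|---|
| $\mathcal H_\varepsilon$ | within $\varepsilon$ of 1 | 1 | $c=0$ |
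| $\mathcal W_\varepsilon$ | 1 | within $\varepsilon$ of 1 | $c=0$ |
| $\mathcal D_\varepsilon$ | 1 | 1 | $c_i\in[-\varepsilon,\varepsilon]$ |

### B. Number of Switchings

**Theorem 1.** For every instance, the solution is piecewise affine, and its breakpoints are exactly its switching instants. There are fewer than $3^m$ of them. A uniform instance has at most $N^4\sum_i\deg(i)^2$ of them, and its trajectory and settling time can be computed exactly in polynomial time.

*Proof:* See Appendix B. ∎

**Theorem 2.** Fix $\varepsilon>0$ and one of the classes $\mathcal H_\varepsilon,\mathcal W_\varepsilon,\mathcal D_\varepsilon$. For every $n\ge1$, the class contains an instance with at least $2^n$ switching instants in $[0,50]$. The instance has $O(n)$ agents, maximum degree at most five, numbers of $O(n)$ bits, and initial states in $[-1000,1000]$.

*Proof:* See Appendix F. ∎

Together, the two theorems show that in each class the worst case over graphs with at most $N$ nodes and degree at most five is $2^{\Theta(N)}$.

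**Remark 1.** An exact implementation of (2) that sends a message whenever a sign changes can therefore need exponentially many messages on one link. For static costs, a larger gain only rescales time and leaves this number unchanged. The bound concerns the algorithm, since the optimum itself is just a weighted mean.

### C. Complexity of the Settling Time

**Theorem 3.** Consider the following problem. Given an instance and rationals $T_1<T_2$ such that $T\le T_1$ or $T\ge T_2$, decide which case holds.

(a) The problem is solvable in polynomial space.

(b) For every fixed $\varepsilon>0$, it is PSPACE-hard on each of $\mathcal H_\varepsilon,\mathcal W_\varepsilon,\mathcal D_\varepsilon$, even for graphs of maximum degree five.

*Proof:* See Appendix G. ∎

**Remark 2.** Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm computes $T$ within $2^{-p}$ in time polynomial in $p$ and the input length. Thus the bound discussed in [1, Remark 3] cannot be replaced by an efficiently computable exact expression, even for nearly identical Hessians. For $\mathcal W_\varepsilon$, Theorems 2 and 3 concern the breakpoints and the extinction time of the graph total variation flow. By contrast, total variation denoising is a convex quadratic program and is solvable in polynomial time [18].

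**Remark 3.** The examples involve exponentially small motions, and this is necessary. By (7) below, at most $\|v(0)\|_H^2/\delta^2$ switchings change the velocity by $\delta$ or more. Also, the algorithm in Appendix G approximates $T$ within $\delta$ in time polynomial in the input length, $1/\delta$, $1/\gamma$, $1/h_{\min}$ and the magnitudes of the data, once $\gamma$ is known.

**Corollary 1.** Theorems 1–3 hold for the dual resource allocation algorithm of [1, Section III-C], with unit gain, local costs $u^2/(2h_i)$, local demands $h_ix_i^0+c_it$, and initial dual variables $x_i^0$.

*Proof:* For these data the auxiliary variables vanish, and the dual variables obey (1). ∎

## IV. Construction of the Examples

We first construct flows with unit Hessians and widely varying weights and forces. We then embed them in nearly uniform instances. All signals are considered on the time interval $[0,100]$.

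### A. Circuits

A *circuit* is a finite set of gates. A gate $g$ has a depth $\ell\ge0$, parameters $\omega,b,k$, and $\nu$ inputs. The inputs are distinct gates of depth $\ell-1$, each taken with a sign. Four types of gate are used.

| Type | $\nu$ | $\omega$ | $b$ | $k$ | $w(0)$ |
|---|---|---|---|---|---|
| ramp $R_\xi$ | 0 | 1 | 1 | 0 | $-\xi$ |
| delay $D_\xi$, $3\le\xi\le19$ | 1 | $\xi/2$ | $1-\xi/2$ | 0 | 0 |
| window | even | 1 | 0 | 1 | 0 |
| threshold $(\theta,d)$, $d>0$ | $\nu\ge\theta\ge1$ | $(1+d)/2$ | $1+\omega(\nu-\theta)$ | $\omega\theta$ | 0 |

Fix a small rational $\eta>0$. Let $A$ be the maximum, over all gates, of the sum of $\omega$ over the successors of that gate. Set $\sigma=\eta^3/(1+A)$.

Represent a gate $g$ of depth $\ell$ by two agents $g^\pm$ with unit Hessians, forces $\pm\sigma^\ell b$ and initial states $\pm\sigma^\ell w(0)$. If $k>0$, join them by an edge of weight $\sigma^\ell k$. For an input $+g_1$, join $g^\pm$ to $g_1^\pm$. For an input $-g_1$, join $g^\pm$ to $g_1^\mp$. These input edges have weight $\sigma^\ell\omega$.

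Let $X$ be the resulting solution of (1). Symmetry and uniqueness give $X_{g^-}=-X_{g^+}$. The *signal* $w=\sigma^{-\ell}X_{g^+}$ of the gate therefore satisfies
$$\dot w\in b+\omega\sum_u\operatorname{Sgn}(u-\sigma w)-k\operatorname{Sgn}(w)+[-\eta,\eta],\tag{4}$$
where $u$ runs over the signed input signals. The last term covers the edges to the successors, whose total contribution is at most $\sigma A\le\eta$. We analyze each gate through (4) alone, so the conclusions hold whatever is attached to it. A gate and its signal share the same name.

### B. A Clock That Doubles Its Pulses

For $I=[s,s+\tau]$, write $|I|=\tau$ and
$$I\langle\xi,\xi'\rangle=[s+\xi\tau,\ s+\xi'\tau],\qquad I^\delta=I\langle-\delta,1+\delta\rangle.$$

**Definition 2.** A signal $w$ *marks* a family $\mathcal I$ of intervals with *tolerance* $\delta$ if $w\le0$ outside $\bigcup_{I\in\mathcal I}I^\delta$, and $w\ge\eta|I|$ on $I^{-\delta}$ for each $I\in\mathcal I$.

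A signal $C$ is a *clock* with intervals $\{I_\beta\}$ if the following hold.

- The *blocks* $I_\beta\langle-1,40\rangle$ are disjoint subsets of $(0,50)$.
- The signal $-C$ marks $\{I_\beta\}$ with tolerance $10\eta$.
- The signal $C$ marks a family $\{P_\beta\}$ with tolerance $10\eta$, where the endpoints of $P_\beta$ are within $|I_\beta|/10$ of those of $I_\beta\langle2,20\rangle$.

A *pattern* is a list of at most four disjoint intervals $[\xi,\xi']\subset[3,19]$ of positive length, each labeled $+$ or $-$. Given a clock $C$, we realize a pattern by a window gate. For each interval labeled $\pm$, the window receives the inputs $\pm D_\xi$ and $\mp D_{(\xi+\xi')/2}$. These are new delay gates with input $C$.

**Lemma 3.** Fix a pattern, and let $\eta$ be sufficiently small. For every clock, every $\beta$ and every interval $[\xi,\xi']$ of the pattern, there is an interval whose endpoints are within $O(\eta)|I_\beta|$ of those of $I_\beta\langle\xi,\xi'\rangle$, with the following property. The window signal $w$ marks the intervals so obtained with label $+$, and $-w$ marks those with label $-$, both with tolerance $10\eta$. The constants depend only on the pattern.

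Moreover, the window with inputs $-R_3,+R_{3.5},+R_5,-R_{14}$ is a clock $C_0$ with one interval, equal to $[3,4]$ up to $O(\eta)$.

*Proof:* See Appendix C. ∎

The output tolerance equals the input tolerance, so the lemma can be iterated. Given a clock $C_j$ indexed by $\beta\in\{0,1\}^j$, we use the following patterns.

| Output | Intervals labeled $-$ | Intervals labeled $+$ |
|---|---|---|
| clock $C_{j+1}$ | $[4,4.01]$, $[7,7.01]$ | $[4.02,4.2]$, $[7.02,7.2]$ |
| literal $L^0_{j+1}$ | none | $[3,5]$ |
| literal $L^1_{j+1}$ | none | $[6,8]$ |
| early strobe $Z_j$ | none | $[9,10]$ |
| late strobe $Z_j$ | none | $[17,18]$ |

Let $I_{\beta0},I_{\beta1}$ be the two intervals marked by $-C_{j+1}$ in the block of $\beta$. For $\eta$ below an absolute constant, Lemma 3 shows that $C_{j+1}$ is again a clock, and that
$$I_{\beta0}\langle-1,40\rangle\subset I_\beta\langle3.9,4.5\rangle,\qquad I_{\beta1}\langle-1,40\rangle\subset I_\beta\langle6.9,7.5\rangle.\tag{5}$$
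Both new intervals have length $(0.01+O(\eta))|I_\beta|$. Thus $C_n$ has depth $2n+1$ and $2^n$ blocks, and it uses $O(n)$ gates. Its blocks enumerate all truth assignments.

**Lemma 4.** From a formula $\Phi$ as in Lemma 2, one can compute in polynomial time a circuit whose size, gate parameters and $1/\sigma$ are polynomially bounded. It has a gate $Y_0$ of depth $4n+5$ such that $Y_0\equiv0$ if $\Phi$ is false, and $Y_0$ reaches $\eta/2$ before time 50 if $\Phi$ is true.

*Proof:* See Appendix D. ∎

The graphs of these circuits are connected. Indeed, every gate is an input or a descendant of $C_0$, or $C_0$ itself, and the two agents of $C_0$ are adjacent.

### C. Embedding in Nearly Uniform Instances

Let $a_{ij}$ and $c_i$ be the weights and forces of a circuit, and let $\bar v$ be the maximum of $|b|+\nu\omega+k+1$ over its gates. An agent $i$ of depth $\ell$ has $|c_i|+\sum_ja_{ij}\le\sigma^\ell\bar v$. Each of its edges has weight at least $\sigma^{\ell+1}/2$. Let $M$ be the least integer with $M\ge2\bar v/\sigma$ and $M\ge2\deg(i)+2$ for all $i$. Then
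$$|\dot X_i|\le Ma_{ij}\quad\text{for every edge }\{i,j\}.\tag{6}$$

Build a graph with unit weights as follows.

1. Replace agent $i$ by a path of $M-\deg(i)$ agents, called its *chain*. The first $\deg(i)$ agents of the chain are *ports*, one for each edge at $i$.
2. For each edge $\{i,j\}$, add two agents $p,q$, each adjacent to both ports of that edge. The agents introduced so far form the *core*.
3. Attach two leaves starting at $1000$ to each $p$, and two leaves starting at $-1000$ to each $q$.
4. Attach to every core agent one more leaf starting at $1000$, called its *tow*.

Define a vector $\zeta$ on the core. It equals $c_i$ at the first agent of chain $i$, $-a_{ij}$ at $p$, $+a_{ij}$ at $q$, and zero elsewhere. For a small rational $\rho>0$, define
$$y_l=y_i:=\rho X_i/M\quad(l\text{ in chain }i),\qquad y_p=\max(y_i,y_j),\qquad y_q=\min(y_i,y_j).$$
Start the core at $y(0)$. Finally, make one of the following changes at every core agent $l$.

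- For $\mathcal H_\varepsilon$, set its Hessian to $1-\rho\zeta_l$.
- For $\mathcal W_\varepsilon$, set the weight of its tow edge to $1+\rho\zeta_l$.
- For $\mathcal D_\varepsilon$, set its force to $\rho\zeta_l$.

All other data are uniform.

**Lemma 5.** Let $N$ be the number of agents, let $\rho\bar v\le\min(\varepsilon,1)/(10N^2)$, and put $K=200N\bar v^2$. Each construction gives an instance of its class with maximum degree at most five and constant $x^*$. On $[0,100]$, the leaves exert constant forces on the core. On this interval, $t\mathbf 1+y(t)$ solves the equations of the core up to a force error of norm at most $K\rho^2/200$. Consequently, the core state is within $K\rho^2$ of $t\mathbf 1+y(t)$.

*Proof:* See Appendix E. ∎

## V. Conclusion

For scalar quadratic costs and initialization at the local minimizers, the signum ZGS algorithm has polynomially many switchings and an efficiently computable settling time on uniform instances. Slightly nonidentical Hessians, slightly unequal weights, or slow time variation each allow exponentially many switchings and make the exact settling time PSPACE-hard. Whether these effects occur on trees, or survive random perturbations of inverse-polynomial size, is left open.

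## Appendix

### A. Proof of Lemma 1(c) and Positivity of the Margin

Put $e=x-x^*\mathbf 1$ and $\tilde c=c-h\,c(\mathcal V)/h(\mathcal V)$. Then $h^Te=0$ and $\tilde c(\mathcal V)=0$. With $S_u=\{i:e_i>u\}$,
$$E\dot E=\tilde c^Te-J(e)=\int_{\min e}^{\max e}\big(\tilde c(S_u)-a(S_u)\big)\,du\le-\gamma(\max e-\min e).$$
Since $E\le\sqrt{h(\mathcal V)}(\max e-\min e)$, part (c) follows.

For a nonempty proper subset $S$, now take $e=\mathbf 1_S-\mathbf 1\,h(S)/h(\mathcal V)$. This vector has the least $H$-norm in $\mathbf 1_S+\mathbb R\mathbf 1$. Hence
$$\|e\|^2\le\frac{h_{\max}}{h_{\min}\lambda_2}\|B^T\mathbf 1_S\|^2\le\frac{h_{\max}}{h_{\min}\lambda_2}\,a(S)^2.$$
Under Assumption 1, $\tilde c(S)=c^Te\le\sqrt N\max_i|c_i|\,\|e\|<a(S)$. Thus $\gamma>0$. ∎

### B. Proof of Theorem 1

By Lemma 1(a), $v(t)$ depends only on $\operatorname{sign}(B^Tx(t))$, so it takes at most $3^m$ values. Being right-continuous, it is constant on an interval to the right of each time.

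Suppose a maximal interval of constancy, with value $v^-$, ends at $t$, and put $v^+=v(t)\ne v^-$. The graph of $\partial J$ is closed, so $v^-$ belongs to the convex set whose least-norm element is $v^+$. Therefore
$$\|v^-\|_H^2-\|v^+\|_H^2\ge\|v^--v^+\|_H^2>0.\tag{7}$$
No velocity recurs, and there are fewer than $3^m$ breakpoints.

Every breakpoint is a switching instant, because the signs determine $v$. Conversely, suppose $x$ were affine near a switching instant. Then some edge difference would have a simple zero there, and $J(x(\cdot))$ would have a strict convex kink. This contradicts $\frac{d}{dt}(J(x)-c^Tx)=-\|v\|_H^2$, whose right side would be constant.

Now let the instance be uniform. On an affine piece, sum (1) over a maximal set of agents with the same trajectory. The result is an integer. Hence each $v_i$ is a fraction with denominator at most $N$, and each decrease in (7) is at least $N^{-4}$. Since $\|v(0)\|^2\le\sum_i\deg(i)^2$, the stated bound follows.

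To compute the trajectory, find $v$ by convex quadratic programming [18], advance until a nonzero edge difference reaches zero, and repeat. The vector $N!\,v$ is integral, with entries of magnitude at most $N\cdot N!$. If edge $\{i,j\}$ closes, a common denominator of the time and the states is multiplied by $N!\,|v_i-v_j|$. Each step thus adds $O(N\log N)$ bits, and the computation takes polynomial time. ∎

### C. Proof of Lemma 3

While $C=0$, (4) drives a nonzero delay signal toward zero. The same holds for a window whose inputs vanish. It therefore suffices to treat one block, assuming that the new signals vanish at its start and showing that they vanish at its end.

Inclusion (4) is invariant under translating time and under dividing time and all signals by the same positive number. We may thus take $I_\beta=[0,1]$. Put $\delta=10\eta$. For small $\eta$, on the block $[-1,40]$,
$$\begin{aligned}&C\ge0\text{ outside }[-\delta,1+\delta],&&C\le-\eta\text{ on }[\delta,1-\delta],\\&C\le0\text{ outside }[1.8,20.2],&&C\ge\eta\text{ on }[2.2,19.8].\end{aligned}$$
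The delay and window signals have bounded speeds. For each of them, the term $\sigma w$ in (4) is therefore $O(\eta^3)$ on the block.

*Delays.* Up to an error $\eta$, the velocity of $D_\xi$ is $1$ when $C>\sigma D_\xi$ and $1-\xi$ when $C<\sigma D_\xi$. Thus $D_\xi$ vanishes until $-\delta$, stays nonpositive until $1+\delta$, and satisfies
$$D_\xi(1+\delta)=1-\xi+O(\eta).$$
It then rises while it is negative, and it is still negative at time $2.2$. Hence $|\dot D_\xi-1|\le\eta$ on all of $[1+\delta,19.8]$, and $D_\xi$ crosses zero at a time
$$t_\xi=\xi+O(\eta).$$
Afterwards it stays nonnegative, because $C\ge0$. At time $20.2$ it is at most $18$. It then falls at speed at least one, and it vanishes before time $40$.

*Window, outside $[2.2,19.8]$.* Before this interval all delays are nonpositive, and after it all are nonnegative. Half of the inputs carry each sign. So at most half of the signed inputs are positive, and at most half are negative. By (4), a nonzero $w$ moves toward zero at speed at least $1-\eta$. In particular, $w$ cannot leave zero.

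*Window, on $[2.2,19.8]$.* Here $|D_\xi(t)|\ge|t-t_\xi|/2$. Whenever $|t-t_\xi|>\eta^2$, it follows that
$$\operatorname{Sgn}(\pm D_\xi-\sigma w)=\{\pm\operatorname{sign}(t-t_\xi)\}.$$
Treat the intervals of the pattern in order. By symmetry, consider one labeled $+$. Put $t_1=t_\xi$, $t_2=t_{(\xi+\xi')/2}$ and $I'=[t_1,2t_2-t_1]$. The endpoints of $I'$ are within $O(\eta)$ of $\xi$ and $\xi'$, so these intervals are separated by gaps of constant length.

Near $I'$, the other pairs of inputs cancel. The sum in (4) is zero before $t_1-\eta^2$ and after $t_2+\eta^2$. It equals $2$ on $(t_1+\eta^2,t_2-\eta^2)$ and lies in $[0,2]$ at the remaining times. Thus $w$ stays nonnegative and vanishes until $t_1-\eta^2$. Except for a total time $O(\eta^2)$, it rises and then falls at a speed within $\eta$ of one. From $t_1$ until its fall ends at zero,
$$\big|w(t)-(t_2-t_1-|t-t_2|)\big|\le\eta(t-t_1)+O(\eta^2).$$
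For small $\eta$, this gives $w\ge\eta|I'|$ on $(I')^{-10\eta}$. It also shows that $w$ returns to zero within $(I')^{10\eta}$. It then remains zero until the next pulse. This proves the first assertion.

Ramps satisfy $|\dot R_\xi-1|\le\eta$ and cross zero at $\xi+O(\eta)$. The last step therefore applies to the window $C_0$ on all of $[0,100]$. It gives a negative pulse at $[3,4]$ and a positive pulse at $[5,23]$, up to $O(\eta)$. Hence $C_0$ is a clock. ∎

### D. Proof of Lemma 4

Take $\eta=\eta_0/n$, where $\eta_0$ is a sufficiently small rational constant.

*Threshold gates.* By (4), a negative threshold signal has velocity at least $1-\eta$, so these signals are nonnegative. Suppose $w>0$, exactly $j$ inputs exceed $\sigma w$, and the others are below it. Then the velocity is within $\eta$ of $1+(1+d)(j-\theta)$.

Call the gate *fast* if $d=1/\eta$. Let $\delta\le1/100$, and let $\mathcal I$ be a family for which the intervals $I^{1/4}$ are disjoint subsets of $(0,50)$. Suppose that:

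1. at most $\theta$ inputs are positive at any time;
2. fewer than $\theta$ inputs are positive outside $\bigcup I^\delta$;
3. on each $I^{-\delta}$, some $\theta$ inputs are at least $\eta|I|$.

Then a fast gate marks $\mathcal I$ with tolerance $\delta+3\eta$. To see this, treat the intervals in order. Condition 1 gives $\dot w\le1+\eta$, so $w\le2|I|$ on $I^\delta$. Condition 2 returns $w$ to zero within a further time $3\eta|I|$ and keeps it there until the next interval. Since $\sigma w<\eta|I|$, condition 3 gives $\dot w\ge1-\eta$ on $I^{-\delta}$. Hence $w\ge\eta|I|$ on $I^{-\delta-3\eta}$.

In particular, a fast gate with one input copies a marking to the next depth. We use such copies to carry literals and strobes to the depths where they are needed. All depths are at most $4n+5$, so all tolerances are at most $10\eta+3\eta(4n+5)\le1/100$.

*Literals and strobes.* Build $C_0,\dots,C_n$ and all literals. For $0\le j\le n$, let $Z_j$ be the late strobe if $j<n$ and $Q_{j+1}=\forall$, and the early strobe otherwise. Write $F_\beta$ for the interval that $Z_j$ marks in the block of $\beta\in\{0,1\}^j$. Call $\beta$ *true* if $\Phi$ becomes true when its first $j$ variables are fixed to $\beta$. For $j=n,\dots,0$, we construct a gate $Y_j$ that marks
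$$\{F_\beta:\beta\in\{0,1\}^j\text{ is true}\}.$$

*The gate $Y_n$.* For each term of $\chi$, take a fast gate with $\theta=\nu$. Its inputs are $Z_n$ and the literals of the term, where $L_j^1$ represents $\beta_j$ and $L_j^0$ its negation. By (5), throughout the block of $\beta\in\{0,1\}^n$,
$$L_j^{\beta_j}\ge\eta|F_\beta|,\qquad L_j^{1-\beta_j}\le0\qquad(1\le j\le n).$$
The gate therefore marks those $F_\beta$ for which $\beta$ satisfies the term. The terms are exclusive, so at most one of these gates is positive at any time. A fast gate with $\theta=1$ that has all of them as inputs is the required $Y_n$. Its depth is $2n+5$.

*One quantifier.* Feed $Y_{j+1}$ to a threshold gate $W$ with $\theta=\nu=1$ and $d=1/800$. Consider the blocks of $\beta\in\{0,1\}^j$ in order, and normalize $I_\beta=[0,1]$.

The intervals $F_{\beta0}$ and $F_{\beta1}$ have length $0.01+O(\eta)$. Enlarged by their tolerances, they lie in $[3.9,4.5]$ and $[6.9,7.5]$, respectively. Each true child raises $800W$ by an amount in $[7.8,8.2]$ during its enlarged interval. Here we use $W\le1$, which ensures $\sigma W<Y_{j+1}$ on the inner part of that interval. At all other times, $800W$ decreases at a rate in $[0.99,1.01]$ until it vanishes. Consequently:

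- With no true child, $W=0$ on the block.
- With at least one true child, $800W\ge7.8-1.01\cdot6.6>1/2$ on $[8.5,10.5]$.
- With exactly one true child, $W=0$ after time $7.5+8.2/0.99<16$.
- With two true children, $800W\ge15.6-1.01\cdot14.6>1/2$ on $[16.5,18.5]$.

In every case $W$ vanishes by time $25$, so it enters the next block at zero. On $F_\beta^{1/4}$, we thus have $W\ge\eta|F_\beta|$ if $\beta$ is true, and $W=0$ otherwise. A fast gate with inputs $W,Z_j$ and $\theta=2$ is the required $Y_j$.

Each quantifier adds two to the depth, so $Y_0$ has depth $4n+5$. The root interval $F_\emptyset$ has length $1+O(\eta)$, which gives the asserted behavior of $Y_0$. The number of gates, their parameters and $1/\sigma$ are polynomially bounded. ∎

### E. Proof of Lemma 5

The degree bound is immediate from the construction. Since $|\zeta_l|\le\bar v$, the data lie within $\varepsilon$ of the uniform values. Assumption 1 is automatic for the two static classes. For $\mathcal D_\varepsilon$, it follows from the bound $\lambda_2\ge N^{-2}$ for connected graphs with unit weights. The forces of $g^\pm$ cancel, and $\zeta_p+\zeta_q=0$. Hence $\sum_l\zeta_l=0$, and $x^*$ is constant.

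The core starts in $[-1,1]$. Core agents have speed at most $6.3$, and leaves have speed at most $1.1$. Therefore no leaf meets its neighbor by time $100$.

First consider $\mathcal W_\varepsilon$ and $\mathcal D_\varepsilon$, in coordinates moving at unit speed. The core then has unit weights and unit Hessians. Its forces are $2-\rho a_{ij}$ at $p$, $-2+\rho a_{ij}$ at $q$, and $\rho c_i$ at the first agent of chain $i$. We exhibit multipliers for $y$.

Let $s_{ij}$ be the multipliers of the circuit solution $X$. On the edges from $p,q$ to the port of $i$, set
$$s_{pi}=1-\frac{1+s_{ij}}2(\rho a_{ij}+\dot y_i),\qquad s_{qi}=-1+\frac{1-s_{ij}}2(\rho a_{ij}-\dot y_i).$$
Define $s_{pj},s_{qj}$ in the same way, using $s_{ji}=-s_{ij}$. By (6), $|\dot y_i|\le\rho a_{ij}\le1$, so these numbers lie in $[-1,1]$. If $y_p>y_i$, then $s_{ij}=-1$ and $s_{pi}=1$. If $y_q<y_i$, then $s_{ij}=1$ and $s_{qi}=-1$. They are therefore valid multipliers.

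The total forces on $p$ and $q$ are
$$\tfrac{1+s_{ij}}2\dot y_i+\tfrac{1-s_{ij}}2\dot y_j\qquad\text{and}\qquad\tfrac{1-s_{ij}}2\dot y_i+\tfrac{1+s_{ij}}2\dot y_j.$$
These equal $\dot y_p$ and $\dot y_q$, because $\dot y_i=\dot y_j$ almost everywhere on $\{y_i=y_j\}$.

The port of $i$ receives the force
$$s_{pi}+s_{qi}=-\rho a_{ij}s_{ij}-\dot y_i.$$
The total external force on chain $i$ is thus
$$\rho\dot X_i-\deg(i)\,\dot y_i=(M-\deg(i))\,\dot y_i,$$
exactly what its agents need to move together. The multipliers along the chain are the partial sums of external force minus velocity. Their magnitudes are at most $2\rho\bar v\le1$. Hence $y$ is an exact solution.

For $\mathcal H_\varepsilon$, use the same multipliers. The identity
$$(1-\rho\zeta_l)(1+\dot y_l)=1+\dot y_l-\rho\zeta_l-\rho\zeta_l\dot y_l$$
shows that the only force error is $-\rho\zeta_l\dot y_l$. Its norm is at most $\sqrt N\bar v^2\rho^2\le K\rho^2/200$. The final assertion follows from Lemma 1(b). ∎

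### F. Proof of Theorem 2

Use only the gates needed for $C_0,\dots,C_n$, with $\eta$ a small constant. Then $\sigma$, $\bar v$ and $M$ are constants, and the embedded instance has $O(n)$ agents.

At $2^{n+1}$ successive times in $[0,50]$, the state $X_{C_n^+}$ is alternately at most $-\mu$ and at least $\mu$, where
$$\mu=\tfrac12\,\sigma^{2n+1}\eta\,200^{-n}.$$
Choose $\rho=2^{-O(n)}$ satisfying the hypothesis of Lemma 5 and $K\rho<\mu/M$. For an agent $l$ in the chain of $C_n^+$, the function $x_l(t)-t$ then alternates in sign at these times. A piecewise affine function with this property has at least $2^{n+1}-2\ge2^n$ breakpoints between the first and last of them. By Theorem 1, these are switching instants. All data have $O(n)$ bits. ∎

### G. Proof of Theorem 3

*Part (a).* The margin $\gamma$ has polynomial bit length and can be found in polynomial space by enumerating subsets. Choose rational numbers of polynomial bit length such that
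$$\bar T\ge1+\frac{E(0)\sqrt{h(\mathcal V)}}{\gamma},\qquad U\ge\max_{\|s\|_\infty\le1}\|H^{-1}(c-Bs)\|_H.$$
By Lemma 1(c), $T\le\bar T-1$.

Let $\tilde x$ be the Euler polygon of (1) with rational step $\tau$, using the multipliers $\operatorname{sign}(\tilde x_i-\tilde x_j)$ at the grid times $t_k$. Monotonicity of $\partial J$ gives
$$(x(t)-\tilde x(t_k))^TH(\dot x(t)-\dot{\tilde x}(t))\le0\qquad(t_k<t<t_{k+1}).$$
It follows that $\frac d{dt}\|x-\tilde x\|_H^2\le4U^2\tau$.

For $0<\delta\le1$, take $\tau=\min\{\delta,\delta^2/(4U^2\bar T)\}$. Then $\|x-\tilde x\|_H\le\delta$ on $[0,\bar T]$. Let $\hat T$ be the first grid time at which $\|\tilde x-x^*\mathbf 1\|_H\le\delta$. By Lemma 1(c),
$$T-2\delta\sqrt{h(\mathcal V)}/\gamma\le\hat T\le T+\delta.$$
A value of $\delta$ with polynomially many bits separates the two cases. The Euler iterates have a common denominator of polynomial bit length and are exponentially bounded. Only the current iterate and a counter need to be stored, so polynomial space suffices.

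*Part (b).* Embed the circuit of Lemma 4 as in Section IV-C. The integer $M$ is polynomially bounded, so the graph has polynomial size. Let $o$ be the last agent in the chain of $Y_0^+$. It is not a port, and $\zeta_o=0$.

Replace the tow of $o$ by an agent $r$ starting at $0$. Attach to $r$ an agent $r'$ starting at $-200$. Attach three leaves to $r$ and four leaves to $r'$, all starting at $R=10^5N^2$, where $N$ now counts all agents. Let $S$ be the set of these nine agents, and give them uniform data. The maximum degree is still five, and $\{r,o\}$ is the only edge leaving $S$. Since $o$ has degree two, $|\dot x_o|\le2$.

Put $\mu=\sigma^{4n+5}\eta/2$. Choose $\rho$ with polynomially many bits, satisfying the hypothesis of Lemma 5 and
$$\rho\le\mu/(10KM).$$
As in Appendix E, Assumption 1 holds and $x^*$ is constant. Define the nondecreasing function
$$\Lambda(t)=\int_0^t(1-s_{ro}).$$

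*Step 1: $\Lambda$ records the truth of $\Phi$.* Until $r'$ meets $r$,
$$x_{r'}=-200+5t,\qquad x_r=t+\Lambda(t).$$
Since $0\le\dot\Lambda\le2$, they meet at a time $t_c\in[50,100]$. Moreover, $x_o\le x_r$ on $[0,t_c]$. Indeed, both start at zero, and $x_o>x_r$ would force $\dot x_r=3>\dot x_o$.

Suppose $\Phi$ is false. Then $y_o\equiv0$. The motion $t\mathbf 1+y$ of the core, together with $x_r=t$ and $s_{ro}=1$, solves the equations of these agents on $[0,t_c]$ up to the force error of Lemma 5. Lemma 1(b) gives
$$\Lambda(t_c)\le K\rho^2.\tag{8}$$

Suppose $\Phi$ is true. The core obeys the equations of Lemma 5 with the additional force $-\dot\Lambda$ at $o$. Lemma 1(b) and $x_o\le x_r$ give
$$y_o(t)\le x_o(t)-t+K\rho^2+2\Lambda(t)\le K\rho^2+3\Lambda(t_c)\qquad(t\le t_c).$$
Before time 50, $y_o$ reaches $\rho\mu/M\ge10K\rho^2$. Hence
$$\Lambda(t_c)\ge3K\rho^2.\tag{9}$$

*Step 2: $\Lambda$ is constant from $t_c$ until settling.* We construct a continuation with $s_{ro}=1$. It is a solution as long as $x_o\le x_r$, and it is then the actual solution by uniqueness.

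From $t_c$, the agents $r,r'$ move together at velocity $3$, with $s_{r'r}=1$. They therefore stay above $o$. They meet their seven leaves at a time $t_d\ge R/4$. After that, all of $S$ moves at velocity $-1/9$. The multiplier from each leaf to its neighbor is then $1/9$, and $s_{r'r}=5/9$.

Meanwhile, the connected network $\mathcal V\setminus S$ obeys (1) with an additional unit force at $o$. For $\rho=0$, its margin is at least $1/N$, since every cut has weight at least one. For the chosen $\rho$, its margin is at least $1/(2N)$. Its states at $t_c$ lie in $[-1000,1000]$. By Lemma 1(c), these agents reach consensus within a further time $4400N^2$, hence before $t_d$, and they remain together.

After $t_d$ there are thus two groups, the upper one descending and the lower one ascending. The time at which they meet is $T$. Therefore $\Lambda(T)=\Lambda(t_c)$.

*Step 3: reading the settling time.* Sum (1) over $S$ and integrate from $0$ to $T$. This gives
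$$9x^*=7R-200-T+\Lambda(t_c).$$
Hence $T=T_0+\Lambda(t_c)$, where $T_0=7R-200-9x^*$ is computable in polynomial time. Set
$$T_1=T_0+K\rho^2,\qquad T_2=T_0+3K\rho^2.$$
By (8) and (9), $T\le T_1$ if $\Phi$ is false, and $T\ge T_2$ if $\Phi$ is true. Lemma 2 completes the proof. ∎
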